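\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,parskip,tcolorbox}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Risk}{\mathcal{E}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\lin}{\mathrm{LIN}}
\newcommand{\sdp}{\mathrm{SDP}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\best}{\textbf{BEST}}
\newcommand{\alg}{\textbf{Replay-Learn}}
\newcommand{\psilin}{\widehat{\psi}_{\mathrm{lin}}}
\newcommand{\psiclip}{\widehat{\psi}_{\mathrm{clip}}}
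\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator*{\avg}{avg}

\title{Learning to Estimate from Randomly Collected Data:\\ Algorithms, Generalization and Lower Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chen, Valiant and Valiant (2020) study mean estimation when the values of $n$ individuals are adversarial and only the process that selects the sample and the target is random. From $\mathrm{poly}(n,1/\eps)$ draws of this process, their algorithm achieves error at most $\eps$ plus $\pi/2$ times that of the best semilinear estimator. They ask whether the running time can be made independent of $n$, and whether infinite populations can be handled. We answer both questions and determine the sample complexity. If the best semilinear estimator has error at most $v$, then $\Theta(nv/\eps^2)$ draws are necessary and sufficient to come within $\eps$ of it, with no logarithmic factors. A one-pass polynomial-time algorithm attains the $\pi/2$ guarantee with this many draws. No constant-factor approximation runs in time independent of $n$, even with samples of constant size and random access to the process. On the other hand, estimators whose weights have bounded second moment can be matched, up to the same factor $\pi/2$, on arbitrary populations and at a cost independent of their size. The algorithms adapt an idea from work on average individual fairness: a rule for unseen tasks can be stored as a sequence of dual variables and recovered by replaying best responses to them.
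\end{abstract}

\newpage
{\hypersetup{linkcolor=black}\tableofcontents}
\newpage

\section{Introduction}

A statistical guarantee has to get its randomness from somewhere. One option is to assume that the \emph{data} are random. The other is to let the data be arbitrary and rely on the randomness of the \emph{process that collects them}. \citet{CVV20} gave an algorithmic framework for the second option. Each of $n$ individuals holds a value in $[-1,1]$. A process $P$ produces a sample set $A$ and a target set $B$, and an estimator that sees the values on $A$ must predict their mean on $B$. It is judged by its expected squared error on the worst assignment of values. The framework covers sampling with unequal probabilities, recruitment through a social network, and prediction of the future from the past.

Their main algorithm competes with the best \emph{semilinear} estimator, one that returns a weighted sum of the observed values with weights depending arbitrarily on $(A,B)$. It loses a factor $\pi/2$ and an additive $\eps$, and it uses $\mathrm{poly}(n,1/\eps)$ time and $\mathrm{poly}(n,1/\eps)$ draws from $P$. The dependence on $n$ is a real obstacle, since one samples precisely when the population is too large to enumerate. The first open questions in \citet[Section 1.3]{CVV20} are whether the running time can be made independent of $n$, and whether there are efficient algorithms for infinite populations. \citet{BC21} gave faster algorithms for a process that is presented as a list of pairs. That work relies on the original polynomial bound to produce the list, and suggests thinking of its length as at least $\Omega(n^2)$. To our knowledge both questions have remained open, and no lower bound on the number of draws was known.

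The difficulty is one of generalization. The pair $(A,B)$ met at test time has typically never been drawn before, so what must be learned is a mapping from pairs to weight vectors. The weights for different pairs cannot be chosen separately, because all of them face the same adversary. \citet{KRS19} met this structure in a different subject. They learn a mapping from classification tasks to classifiers so that each individual's error, averaged over tasks, is about the same. Their tasks interact only through one dual variable. They update it on fresh tasks in every round, store its trajectory, and solve a new task by averaging the best responses to the stored values. This avoids uniform convergence over mappings altogether. We show that the same plan, with suitable dual dynamics, gives the optimal sample complexity for randomly collected data.

\subsection{Our Results}

Write $\lin(P)$ for the worst-case expected error of the best semilinear estimator.

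\begin{enumerate}
\item \emph{An efficient learner.} A one-pass algorithm made of rank-one matrix updates and linear solves achieves error $\frac{\pi}{2}\lin(P)+\eps$ from $O(n\,\lin(P)/\eps^2)$ draws (Corollary~\ref{cor:efficient}). Suppose for instance that samples have size $k$ and $\lin(P)=O(1/k)$. Then it suffices that the average individual appears $O(1/\eps^2)$ times in the training draws, and the number of draws can be far below $n$.
\item \emph{The sample complexity.} Over processes with $\lin(P)\le v$, achieving error $\lin(P)+\eps$ takes $\Theta(nv/\eps^2)$ draws, for all $\eps\le c\min\{1,nv\}$ (Theorem~\ref{thm:tight}). The same is true of coming within $\eps$ of the best unrestricted estimator. For $2\le K\le cn$, achieving $K\cdot\lin(P)+\eps$ on all processes takes $\Theta(n/(K\eps))$ draws, and here the efficient learner is optimal (Corollary~\ref{cor:K}).
\item \emph{The dependence on $n$ cannot be removed.} There are processes with samples of size $k$ and $\lin(P)=O(1/k)$ on which any given algorithm has constant error unless it takes $\Omega(n/k^2)$ draws. If the algorithm may inspect a full description of $P$, indexed both by sample and by individual, it still needs $\Omega(\sqrt n/k)$ lookups (Theorem~\ref{thm:time}). In general, then, the answer to both open questions is no.
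\item \emph{When it can be removed.} On any population, finite or not, one can compete with every semilinear estimator whose weights have second moment at most $W$, in time $\mathrm{poly}(W,1/\eps)$ (Theorem~\ref{thm:infinite}). The number of draws is linear in $W$, which is necessary.
\end{enumerate}

Two limits should be noted. The learner that avoids the factor $\pi/2$ in item 2 takes exponential time. Also, for constant $k$ and $\eps$ we place the number of lookups in item 3 only between $\sqrt n$ and $n$.

\subsection{Additional Related Work}

The semidefinite relaxation we use, and the least squares formula for responding to a matrix, are from \citet{CVV20}. \citet{BC21} runs online gradient descent on the weights of all listed pairs and solves a semidefinite program in each round. Our dynamics run on the dual side, as in \citet{KRS19}, and this is what lets them extend to unseen pairs. Their problem has two bounded constraints per individual. Ours has exponentially many constraints, with losses that are not bounded by a constant. We therefore replace their exponentiated gradient updates with a diagonal version of the barrier of \citet{BSS12}, whose connection to regret minimization is due to \citet{ALO15}. Averaging iterates is the online-to-batch conversion of \citet{CCG04}. Our change-of-measure argument follows the treatment of quadratic forms by \citet{AC11} and \citet{Oli16}.

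Minimax estimation for bounded finite populations goes back to \citet{HL82}; recent work includes \citet{AL26} and \citet{KHS26}. In that literature the design is known or chosen, whereas we must learn it. \citet{GSPNR20} compute minimax estimators for known models by playing Bayes estimators against an online learner, as we do in Theorem~\ref{thm:hedge}. Our lookup bound uses the argument of \citet{GR02} that a short exploration of a random graph sees no cycle, with hidden signs similar to the noisy parities of \citet{CKKMP18}. The subsampling step in Theorem~\ref{thm:infinite} is in the manner of \citet{RV07} and \citet{Tro09}.

\section{Model and Preliminaries}

The individuals are $[n]=\{1,\dots,n\}$, and their values form a vector $x\in[-1,1]^n$. A \emph{task} is a pair $\tau=(A,B)$ of subsets of $[n]$, and a \emph{process} is a distribution $P$ over tasks. Let $b_\tau\in\R^n$ equal $1/|B|$ on $B$ and zero elsewhere, with $b_\tau=0$ if $B$ is empty. The quantity to be estimated is $\ip{b_\tau}{x}$.

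An \emph{estimator} is a real-valued function $\psi(\tau,x_A)$. It is \emph{semilinear} if $\psi(\tau,x_A)=\ip{a_\tau}{x}$ for vectors $a_\tau$ supported on $A$. A \emph{learner} receives independent draws $F=(\tau_1,\dots,\tau_m)$ from $P$ and returns an estimator. The draws contain no values.

\subsection{Worst-Case Expected Error}

\begin{definition}[Error of an Estimator]
The error of $\psi$ on the values $x$, and its worst-case expected error, are
$$
\Risk(x,\psi;P)=\underset{\tau\sim P}{\E}\big(\psi(\tau,x_A)-\ip{b_\tau}{x}\big)^2,
\qquad
\err(\psi;P)=\sup_{x\in[-1,1]^n}\Risk(x,\psi;P).
$$
\end{definition}

\begin{definition}[Benchmarks]
$\opt(P)$ and $\lin(P)$ are the infima of $\err(\psi;P)$ over all estimators and over semilinear estimators, respectively. The relaxed benchmark is
$$
\sdp(P)=\inf_{(a_\tau)}\ \max_{V\succeq0,\ V_{ii}\le1}\ \underset{\tau\sim P}{\E}\,(a_\tau-b_\tau)^\top V(a_\tau-b_\tau),
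$$
where the infimum is over semilinear estimators.
\end{definition}

For $M\succeq0$, the maximum of $\ip{M}{V}$ over $V\succeq0$ with all $V_{ii}\le1$ is at most $\frac\pi2\max_{x\in[-1,1]^n}x^\top Mx$ (\citealp{Nes98}; see also \citealp[Proposition 1]{CVV20}). Hence
\begin{equation}\label{eq:bench}
\opt(P)\le\lin(P)\le\sdp(P)\le\tfrac\pi2\,\lin(P).
\end{equation}

A learned estimator $\widehat\psi$ can be assessed in two ways. The values may be fixed before the draws, which leads to $\sup_x\E_F\,\Risk(x,\widehat\psi;P)$. Or they may be chosen after the draws, which leads to the larger quantity $\E_F\,\err(\widehat\psi;P)$. We give upper and lower bounds for both, and define sample complexity through the second.

\subsection{Notations}
\begin{itemize}
\item $\|\cdot\|$ is the Euclidean norm, and $\ip{M}{V}=\tr(MV)$ for symmetric matrices.
\item $\clip(w)$ is the point of $[-1,1]$ nearest to $w$.
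\item $\avg$ is a uniform average, and $\bar x=\avg_i x_i$.
\item $\E_\tau$ is the expectation over a fresh task from $P$, with everything else held fixed.
\item Logarithms are natural. The letters $c,C$ denote positive absolute constants.
\end{itemize}

\section{Learning an Estimator from Draws}\label{sec:learning}

We describe the problem as a game, give the strategies of its two players, and state what the play guarantees on the training tasks. We then turn to new tasks and to new individuals. All proofs are in the Appendix.

\subsection{Formulation as a Two-player Game}

The definition of $\sdp(P)$ is a game between a Learner, who picks weights for every task, and an Auditor, who picks a matrix $V$. Once $V$ is fixed, the Learner's problem splits into one least squares problem per task, and none of these involves $P$. Thus a single matrix specifies weights for \emph{all} tasks, including those not yet seen. The Auditor will produce a sequence of matrices, using one fresh task for each update, and this sequence will represent the estimator.

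\subsection{\best: The Learner's Best Response}

We modify the least squares response in one way. The estimate $0$ always has squared error at most $1$, so the Learner abstains whenever responding would cost more than that.

\begin{tcolorbox}[title={Subroutine 1: $\best(Q,\tau)$, for $Q\succ0$ and $\tau=(A,B)$}]
Let $a$ minimize $(a-b_\tau)^\top Q(a-b_\tau)$ over vectors supported on $A$. Explicitly, $a_A=(Q_{AA})^{-1}(Qb_\tau)_A$.

If the minimum is at most $1$, return $a$. Otherwise \emph{abstain} and return $0$.
\end{tcolorbox}

Let $u(Q,\tau)$ denote the smaller of $1$ and this minimum.

\begin{lemma}[Cost of the Best Response]\label{lem:best}
If $Q\succ0$ and $Q_{ii}\le\kappa$ for all $i$, then $\E_\tau\,u(Q,\tau)\le\kappa\cdot\sdp(P)$.
\end{lemma}

\subsection{\alg: Implementation and In-sample Guarantees}

The Auditor records the Learner's past residuals in a matrix $M$. It also keeps one weight per individual, in a diagonal matrix $D\succ M$. These weights certify that $x^\top Mx\le\tr D$ for all $x\in[-1,1]^n$. The Auditor's play emphasizes the directions in which the certificate is nearly tight, and includes a ridge term that discourages long residuals.

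\begin{tcolorbox}[title={Algorithm 2: \alg}]
\textbf{Input:} tasks $\tau_1,\dots,\tau_m$ and a parameter $\eta>0$.

Set $\theta=\min\{1,\eta\}$, $M=0$ and $D=I/\eta$. Throughout, $V$ denotes the current value of $\eta^{-2}(D-M)^{-2}$. For $t=1,\dots,m$:
\begin{enumerate}
\item While some $i$ has $V_{ii}>(1+\theta)^2$, increase $D_{ii}$ by $\theta/\eta$.
\item Set $Q_t=(1+\eta)V+6\eta I$.
\item Run $\best(Q_t,\tau_t)$. If it returns $a$ without abstaining, add $(a-b_{\tau_t})(a-b_{\tau_t})^\top$ to $M$.
\end{enumerate}
\textbf{Output:} $Q_1,\dots,Q_m$.
\end{tcolorbox}

\begin{tcolorbox}[title={Mapping 3: the estimators defined by $Q_1,\dots,Q_m$}]
Given any task $\tau$ and the values $x_A$, compute $a_t(\tau)=\best(Q_t,\tau)$ for each $t$, and set
$$
\psilin(\tau,x_A)=\frac1m\sum_{t=1}^m\ip{a_t(\tau)}{x},
\qquad
\psiclip(\tau,x_A)=\frac1m\sum_{t=1}^m\clip\big(\ip{a_t(\tau)}{x}\big).
$$
\end{tcolorbox}

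The parameter $\eta$ acts as a learning rate, but it is allowed to exceed $1$. That range is the one needed when there are fewer draws than individuals. Write $u_t(\tau)=u(Q_t,\tau)$.

\begin{lemma}[Regret of the Auditor]\label{lem:regret}
For every sequence of tasks, Algorithm 2 maintains $D\succ M$, and every diagonal entry of every $Q_t$ is at most $1+13\eta$. If there are $m_0$ abstentions, then at termination
\begin{equation}\label{eq:regret}
\tr D+5\eta\tr M+m_0\ \le\ \frac{2n}{\eta}+\sum_{t=1}^m u_t(\tau_t).
\end{equation}
In particular, the right side bounds $\sum_t\ip{a_t(\tau_t)-b_{\tau_t}}{x}^2$ for all $x\in[-1,1]^n$. Step 1 makes at most $(n+\eta m)/\theta$ increases in total.
\end{lemma}

\subsection{Generalization Theorems}

The matrix $Q_t$ is fixed before $\tau_t$ is read. The loss in round $t$ is therefore an unbiased estimate of the loss of $\best(Q_t,\cdot)$ on a new task. For values fixed in advance, nothing more is needed.

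\begin{theorem}[Generalization over Tasks]\label{thm:fixed}
For every $P$, every $\eta>0$ and every $x\in[-1,1]^n$, the semilinear estimator $\psilin$ satisfies
$$
\E_F\,\Risk(x,\psilin;P)\le(1+13\eta)\,\sdp(P)+\frac{2n}{\eta m}.
$$
\end{theorem}

For values chosen after the draws we use the clipped estimator.

\begin{theorem}[Generalization over Tasks, Simultaneously for All Values]\label{thm:uniform}
For every $P$ and every $\eta>0$,
$$
\E_F\,\err(\psiclip;P)\le(1+140\eta)\,\sdp(P)+\frac{15n}{\eta m}.
$$
Moreover, for $0<\delta<1$, with probability at least $1-\delta$ the quantity $\err(\psiclip;P)$ exceeds the right side by at most $10\log(2/\delta)/(\theta m)$.
\end{theorem}

A union bound over the $2^n$ vertices of the cube would add a term $n/m$, which is vacuous for $m<n$. The proof instead rounds $x$ at random to a vertex of a \emph{larger} cube. The rounded vector carries only $n/\max\{1,\eta\}$ nats about $x$, and the ridge term in $Q_t$ pays for the rounding noise.

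\begin{corollary}[Efficient Learning]\label{cor:efficient}
Let $0<\eps\le1$ and $\eta=30n/(\eps m)$. If $m\ge14000\,n\,\lin(P)/\eps^2$, then
$$
\E_F\,\err(\psiclip;P)\le\tfrac\pi2\,\lin(P)+\eps .
$$
If sample sets have size at most $k$, then training and evaluation on a task each take $O\big((m+n/\eps)n^2+mk^3\big)$ arithmetic operations.
\end{corollary}

Note that this choice of $\eta$ does not require knowing $\lin(P)$. The factor $\pi/2$ comes only from the relaxation. It disappears if the Auditor keeps a distribution over $\{\pm1\}^n$ and the Learner responds with posterior means, at the price of exponential time.

\begin{theorem}[Learning without the Relaxation]\label{thm:hedge}
For every $0<\theta\le1$ there is a learner whose output satisfies, for every $P$,
$$
\E_F\,\err(\widehat\psi;P)\le(1+2\theta)\,\opt(P)+\frac{12n}{\theta m}.
$$
\end{theorem}

Finally we generalize over individuals as well. Let the population be a probability space $(\mathcal X,\mu)$ from which we can sample. Values are measurable functions $x:\mathcal X\to[-1,1]$. A task is a pair of measurable sets with $\mu(B)>0$, presented through membership tests. Its target is $\int b_\tau x\,d\mu$, where $b_\tau=\mathbf 1_B/\mu(B)$. We compare with estimators $\int a_\tau x\,d\mu$ in which $a_\tau$ vanishes outside $A$.\footnote{We assume that $a_\tau(p)$ and the membership tests are jointly measurable in $\tau$ and $p\in\mathcal X$, and that $L^2(P)$ is separable.}

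\begin{definition}[Second Moment]
The second moment of such an estimator is
$\E_\tau\big[\|a_\tau-b_\tau\|_{L^2(\mu)}^2+\|b_\tau\|_{L^2(\mu)}^2\big]$.
\end{definition}

For example, an estimator that averages over sets of measure at least $\beta$, for targets of measure at least $\beta$, has second moment $O(1/\beta)$. This covers predicting the average over a window of continuous time from earlier windows. For uniform $\mu$ on $[n]$, testing on random signs shows that an estimator with error $v$ has second moment at most $nv+\E_\tau[n/|B|]$.

\begin{theorem}[Simultaneous Generalization over Individuals and Tasks]\label{thm:infinite}
Let $W\ge1$ and $0<\eps\le v_0\le1$. There is an algorithm that samples
$$
N=O\big(Wv_0/\eps^2\big)\ \text{individuals}\qquad\text{and}\qquad m=O\big(Wv_0^2/\eps^4\big)\ \text{tasks},
$$
and makes $O(mN^3)$ arithmetic operations and membership tests, with the following guarantee. Suppose some estimator as above has worst-case expected error $v\le v_0$ and second moment at most $W$. Then for every $x$, the algorithm's squared error on a new task, in expectation over that task and the algorithm's samples, is at most $\frac\pi2v+\eps$.
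\end{theorem}

The algorithm restricts every task to the $N$ sampled individuals and applies $\psilin$. One may always take $v_0=1$.

\section{Lower Bounds}\label{sec:lower}

In our hard processes the target set is the same in every task. They are thus instances of the most familiar problem in the framework, that of estimating a population mean.

\subsection{The Number of Draws}

\begin{definition}[Sample Complexity]
Let $m^\star(n,v,\eps)$ be the least $m$ for which some learner, possibly randomized, satisfies $\E\,\err(\widehat\psi;P)\le\lin(P)+\eps$ for every process $P$ on $[n]$ with $\lin(P)\le v$.
\end{definition}

\begin{theorem}[Tight Sample Complexity]\label{thm:tight}
For all $n\ge4$, $0<v\le1$ and $0<\eps\le c\min\{1,nv\}$,
$$
c\,\frac{nv}{\eps^2}\ \le\ m^\star(n,v,\eps)\ \le\ C\,\frac{nv}{\eps^2}.
$$
The same bounds hold if the learner must achieve $\opt(P)+\eps$ on these processes.
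\end{theorem}

\begin{remark}
Up to the constant $c$, this is the entire range in which draws are needed. Let $b'_\tau$ be the part of $b_\tau$ outside $A$. Random signs show that $\opt(P)\ge\E_\tau\|b'_\tau\|^2$. So the estimator that treats unseen values as zero has error at most $\E_\tau\|b'_\tau\|_1^2\le\min\{1,nv\}$.
\end{remark}

The lower bound uses two families. When $\eps$ is much smaller than $v$, the sample is a single individual, and the learner must detect small differences in inclusion probabilities. For larger $\eps$, all inclusion probabilities are equal, but the population has two hidden halves and each sample leans toward one of them. An estimator that knows the halves can correct for this. One that does not is unable to tell an unbalanced sample from a population with nonzero mean.

\begin{corollary}[Multiplicative Approximation]\label{cor:K}
Let $2\le K\le cn$ and $0<\eps\le c$. The number of draws needed to guarantee $\E\,\err(\widehat\psi;P)\le K\cdot\lin(P)+\eps$ for all $P$ on $[n]$ is $\Theta(n/(K\eps))$. \alg\ attains this bound in polynomial time.
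\end{corollary}

\subsection{The Running Time}

A bound on draws leaves open the possibility that better access to $P$ would help. Following \citet{CVV20}, let $P$ be uniform over a list of tasks. A \emph{lookup} either names a position in the list and receives the task there, or names an individual and receives all positions whose sample contains that individual. Lookups can simulate draws, exact marginal and joint inclusion probabilities, and draws conditioned on containing a given individual.

In the next theorem the algorithm only has to answer one task $\tau\sim P$. It may see $\tau$ and $x_A$ before it accesses $P$, and the values are fixed in advance.

\begin{theorem}[No Algorithm Is Independent of $n$]\label{thm:time}
Let $n\ge8$ be a multiple of $2k$. For every randomized algorithm of either type below, there are values $x\in\{\pm1\}^n$ and a process $P$ with $|A|=k$, $B=[n]$ and $\lin(P)\le33/k$, on which the algorithm has expected squared error at least $1/40$.
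\begin{enumerate}
\item[(a)] The algorithm takes at most $n/(4k^2)$ draws from $P$.
\item[(b)] The algorithm makes at most $\sqrt n/(7k)$ adaptive lookups in a list of $n$ tasks that describes $P$.
\end{enumerate}
\end{theorem}

Fix any $K$ and take $k\ge3300K$. Then $K\cdot\lin(P)+1/100<1/40$, so this guarantee cannot be met in time bounded by a function of $k$ and $K$. Every finite instance is also an instance on an infinite domain, so on such a domain no finite bound holds in general. For constant $k$ these processes have optimal estimators of second moment $O(n)$. Part (a) therefore also shows that the number of draws in Theorem~\ref{thm:infinite} must be linear in $W$. The large target set plays no essential role: Remark~\ref{rem:small} obtains (b), with other constants, for $|A|=|B|=k$.

\section*{Appendix}
\addcontentsline{toc}{section}{Appendix}
\appendix

\section{Proofs of Section~\ref{sec:learning}}

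\subsection{Preliminary Tools}

\begin{lemma}[Sherman--Morrison]\label{lem:sm}
Let $Z\succ0$, $r\in\R^n$ and $s\in\R$ satisfy $1+s\,r^\top Zr>0$. Then $Z^{-1}+s\,rr^\top\succ0$, and its inverse is $Z-s\,Zrr^\top Z/(1+s\,r^\top Zr)$.
\end{lemma}

\begin{lemma}[Gibbs Variational Inequality]\label{lem:gibbs}
For distributions $\nu,\nu_0$ on a finite set and any function $S$, we have $\E_\nu S\le\KL(\nu\|\nu_0)+\log\E_{\nu_0}e^{S}$.
\end{lemma}

\begin{lemma}[Side Information]\label{lem:side}
Let $(\tau,a)$ be jointly distributed, with $\tau\sim P$ and with $a$ square integrable and supported on $A$. Then $\lin(P)\le\sup_{x\in[-1,1]^n}\E\ip{a-b_\tau}{x}^2$.
\end{lemma}
\begin{proof}
Use the weights $\E[a\mid\tau]$ and Jensen's inequality.
\end{proof}

\begin{lemma}[Uniform Deviation]\label{lem:contraction}
Let $R,R_1,\dots,R_N$ be i.i.d.\ in a separable Hilbert space, with $\E\|R\|^2<\infty$. Then
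$$
\E\sup_{\|h\|\le1}\Big|\avg_i|\ip{h}{R_i}|-\E|\ip{h}{R}|\Big|^2\le\frac{16\,\E\|R\|^2}{N}.
$$
\end{lemma}
\begin{proof}
Let $\sigma_i$ be independent uniform signs. By symmetrization, the left side is at most $4\,\E\sup_h\big|\avg_i\sigma_i|\ip{h}{R_i}|\big|^2$. The contraction principle \citep[Theorem 4.12]{LT91} says that removing $1$-Lipschitz functions vanishing at zero from the summands of such a supremum costs a factor of at most $2$ in $L^2$ norm. This leaves $16\,\E\|\avg_i\sigma_iR_i\|^2=16\,\E\|R\|^2/N$.
\end{proof}

\subsection{Algorithm Analysis and In-sample Guarantees}

\begin{proof}[Proof of Lemma~\ref{lem:best}]
For any semilinear estimator $(a_\tau)$ we have $u(Q,\tau)\le(a_\tau-b_\tau)^\top Q(a_\tau-b_\tau)$. The matrix $Q/\kappa$ is feasible in the definition of $\sdp(P)$. Take the expectation over $\tau$ and then the infimum over estimators.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:regret}]
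Let $Z=(D-M)^{-1}$, so that $V=Z^2/\eta^2$, and define
$$
\Phi=\tr D+\eta^{-2}\tr Z .
$$
Initially $Z=\eta I$ and $\Phi=2n/\eta$. We follow $\Phi$ through the two kinds of update.

\emph{Step 1.} Increasing $D_{ii}$ by $s=\theta/\eta$ preserves $D\succ M$. By Lemma~\ref{lem:sm} it changes $\Phi$ by $s-sV_{ii}/(1+sZ_{ii})$. We have $Z_{ii}\le\sqrt{(Z^2)_{ii}}=\eta\sqrt{V_{ii}}$, and the step is taken only if $\sqrt{V_{ii}}>1+\theta$. Therefore
$$
1+sZ_{ii}\le1+\theta\sqrt{V_{ii}}\le(1+\theta)\sqrt{V_{ii}}<V_{ii},
$$
and $\Phi$ decreases.

\emph{Step 3.} Suppose the Learner does not abstain. Put $r=a-b_{\tau_t}$ and $\alpha=r^\top Vr$, so that
$$
u_t(\tau_t)=(1+\eta)\alpha+6\eta\|r\|^2\le1 .
$$
By Cauchy--Schwarz,
$$
r^\top Zr\le\|Zr\|\,\|r\|=\eta\sqrt\alpha\,\|r\|\le\tfrac\eta2\big(\alpha+\|r\|^2\big)\le\tfrac12 .
$$
By Lemma~\ref{lem:sm} with $s=-1$, the relation $D\succ M$ is preserved. Since $\alpha\le1$, the increase in $\Phi$ is
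$$
\frac{\alpha}{1-r^\top Zr}\le\alpha+2\alpha\,r^\top Zr\le\alpha+\eta\big(\alpha+\|r\|^2\big)=u_t(\tau_t)-5\eta\|r\|^2 .
$$
At the same time $\tr M$ grows by $\|r\|^2$. If the Learner abstains, then $\Phi$ and $M$ do not change, and $u_t(\tau_t)=1$.

It follows that $\tr D\le\Phi\le2n/\eta+m$ at all times. As $\tr D$ starts at $n/\eta$, there are at most $(n+\eta m)/\theta$ increases, and in particular Step 1 terminates. Summing the changes in $\Phi$ gives \eqref{eq:regret}. For $x\in[-1,1]^n$, each abstention has loss $\ip{b_{\tau_t}}{x}^2\le1$, and the other rounds have total loss $x^\top Mx\le x^\top Dx\le\tr D$.

Finally, the diagonal entries of $Q_t$ are at most $(1+\eta)(1+\theta)^2+6\eta$. The first term is $(1+\eta)^3\le1+7\eta$ when $\eta\le1$, and is $4+4\eta\le1+7\eta$ when $\eta\ge1$.
\end{proof}

Combining the two lemmas gives, for every $t$ and every history,
\begin{equation}\label{eq:cost}
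\E_\tau\,u_t(\tau)\le(1+13\eta)\,\sdp(P).
\end{equation}

\subsection{Proofs of Theorems~\ref{thm:fixed} and~\ref{thm:uniform}: Generalization over Tasks}

\begin{proof}[Proof of Theorem~\ref{thm:fixed}]
By convexity, $m\,\Risk(x,\psilin;P)\le\sum_t\E_\tau\ip{a_t(\tau)-b_\tau}{x}^2$. The matrix $Q_t$ depends only on $\tau_1,\dots,\tau_{t-1}$. So the expectation of this sum equals $\E_F\sum_t\ip{a_t(\tau_t)-b_{\tau_t}}{x}^2$, and likewise $\E_F\,u_t(\tau_t)=\E_F\E_\tau u_t(\tau)$. Now apply Lemma~\ref{lem:regret} and \eqref{eq:cost}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:uniform}]
Let $\chi_t(\tau)\in\{0,1\}$ indicate that $\best(Q_t,\tau)$ abstains, and put $r_t(\tau)=(1-\chi_t(\tau))(a_t(\tau)-b_\tau)$. Below, $M$ and $D$ have their final values, so $M=\sum_tr_t(\tau_t)r_t(\tau_t)^\top$. Clipping never moves an estimate away from the target, and it leaves an error of at most $2$. By convexity,
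\begin{equation}\label{eq:clip}
m\,\Risk(x,\psiclip;P)\le\sum_t\E_\tau\Big[\chi_t(\tau)+\min\big\{\ip{r_t(\tau)}{x}^2,4\big\}\Big].
\end{equation}

\emph{An exponential moment.} Let $\lambda=\eta/\theta=\max\{1,\eta\}$ and $\varphi(w)=(1-e^{-\theta w^2})/\theta$. For $y\in Y=\{\pm\sqrt\lambda\}^n$ define
$$
S(y)=\sum_t\Big[\E_\tau\,\varphi\big(\ip{r_t(\tau)}{y}\big)-\ip{r_t(\tau_t)}{y}^2\Big].
$$
Any random variable $w$ satisfies $\E e^{-\theta w^2}=1-\theta\,\E\varphi(w)\le e^{-\theta\,\E\varphi(w)}$. Applying this conditionally in each round gives $\E_F\,e^{\theta S(y)}\le1$. Hence $\Xi=\avg_{y\in Y}e^{\theta S(y)}$ satisfies $\E_F\,\Xi\le1$.

\emph{Change of measure.} For $x\in[-1,1]^n$, let $\nu_x$ be the product distribution on $Y$ with mean $x$. In coordinate $i$, its $\chi^2$ divergence from the uniform distribution is $x_i^2/\lambda$. Its total KL divergence from the uniform distribution is therefore at most $n/\lambda$. Apply Lemma~\ref{lem:gibbs} to $\theta S$ and use $\lambda\theta=\eta$. For every $F$, and simultaneously for all $x$,
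\begin{equation}\label{eq:change}
\sum_t\E_\tau\underset{y\sim\nu_x}{\E}\varphi\big(\ip{r_t(\tau)}{y}\big)\le\underset{y\sim\nu_x}{\E}\,y^\top My+\frac n\eta+\frac{\log\Xi}{\theta}.
\end{equation}
We have $\E\,yy^\top=\big[xx^\top+\diag(1-x_i^2)\big]+(\lambda-1)I$. The bracketed matrix is positive semidefinite with unit diagonal. Since $0\preceq M\prec D$ and $\lambda-1\le\eta$,
\begin{equation}\label{eq:emp}
\underset{y\sim\nu_x}{\E}\,y^\top My\le\tr D+\eta\tr M .
\end{equation}

\emph{Removing the rounding.} Fix a vector $r$. Put $w=\ip{r}{y}$ with $y\sim\nu_x$, and let $U=\E w=\ip{r}{x}$ and $L=\min\{U^2,4\}$. Then $\theta\,\mathrm{Var}(w)\le\theta\lambda\|r\|^2=\eta\|r\|^2$. Also $\varphi(w)\ge w^2/(1+\theta w^2)$. By Cauchy--Schwarz,
$$
\E\varphi(w)\ge\frac{(\E w)^2}{\E[1+\theta w^2]}\ge\frac{U^2}{1+\theta U^2+\eta\|r\|^2}\ge\frac{L}{1+4\theta+\eta\|r\|^2}.
$$
The last step uses that the preceding fraction is increasing in $U^2$. It follows that
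\begin{equation}\label{eq:unround}
L-(1+4\theta)\,\E\varphi(w)\le\frac{L\,\eta\|r\|^2}{1+4\theta+\eta\|r\|^2}\le4\eta\|r\|^2 .
\end{equation}

\emph{Conclusion.} Let $g_t(\tau)=u_t(\tau)-\chi_t(\tau)-4\eta\|r_t(\tau)\|^2$. Then $0\le g_t\le u_t\le1$, and \eqref{eq:regret} says that $\tr D+\eta\tr M\le2n/\eta+\sum_tg_t(\tau_t)$. Substitute \eqref{eq:unround} into \eqref{eq:clip}, and then use \eqref{eq:change} and \eqref{eq:emp}. The resulting bound does not depend on $x$, so
\begin{equation}\label{eq:master}
m\,\err(\psiclip;P)\le(1+4\theta)\Big[\frac{3n}{\eta}+\sum_t\E_\tau u_t(\tau)+\frac{\log\Xi}{\theta}+\sum_t\big(g_t(\tau_t)-\E_\tau g_t(\tau)\big)\Big].
\end{equation}
The last sum has mean zero, and $\E_F\log\Xi\le0$. Moreover $1+4\theta\le5$ and
$$
(1+4\theta)(1+\theta)(1+13\eta)\le(1+9\theta)(1+13\eta)\le1+140\eta .
$$
Together with \eqref{eq:cost}, this proves the bound in expectation.

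For the tail bound, Markov's inequality gives $\log\Xi\le\log(2/\delta)$ with probability at least $1-\delta/2$. Next, $e^{\theta g}\le1+\theta(1+\theta)g$ for $g\in[0,1]$, so $\exp\big(\theta\sum_t[g_t(\tau_t)-(1+\theta)\E_\tau g_t(\tau)]\big)$ has mean at most $1$. Hence with probability at least $1-\delta/2$, the last sum in \eqref{eq:master} is at most $\theta\sum_t\E_\tau u_t(\tau)+\log(2/\delta)/\theta$. Substituting both bounds completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:efficient}]
The choice of $\eta$ makes $15n/(\eta m)=\eps/2$. By \eqref{eq:bench},
$$
140\eta\,\sdp(P)\le\frac{2100\pi\,n\,\lin(P)}{\eps m}\le\frac\eps2 .
$$
The number of increases in Step 1 is at most $(n+\eta m)/\theta=O(m+n/\eps)$. By Lemma~\ref{lem:sm}, each change to $D$ or $M$ is a rank-one change to $Z$, so $Z$ and $V$ can be updated in $O(n^2)$ operations. Each call to \best\ takes $O(n^2+k^3)$ operations.
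\end{proof}

\subsection{Proof of Theorem~\ref{thm:hedge}: Learning without the Relaxation}

\begin{proof}
Let $\nu_1$ be uniform on $\{\pm1\}^n$. Given $\nu_t$, define for every task $\tau$ and every $x\in\{\pm1\}^n$
$$
f_t(\tau,x_A)=\underset{y\sim\nu_t}{\E}\big[\ip{b_\tau}{y}\mid y_A=x_A\big],
\qquad
g_t(\tau,x)=\tfrac14\big(f_t(\tau,x_A)-\ip{b_\tau}{x}\big)^2\in[0,1],
$$
and set $\nu_{t+1}(x)\propto\nu_t(x)e^{\theta g_t(\tau_t,x)}$. The posterior mean minimizes the average squared error under $\nu_t$, so $\E_\tau\E_{y\sim\nu_t}g_t(\tau,y)\le\opt(P)/4$.

The product of the normalizing constants is at least $2^{-n}\exp(\theta\sum_tg_t(\tau_t,x))$ for each $x$. Since $e^{\theta g}\le1+(e^\theta-1)g$ on $[0,1]$, this gives
$$
\max_x\ \theta\sum_tg_t(\tau_t,x)\le n\log2+(e^\theta-1)\sum_t\underset{y\sim\nu_t}{\E}g_t(\tau_t,y).
$$
Let $T(x)=\sum_t\big[(1-e^{-\theta})\E_\tau g_t(\tau,x)-\theta g_t(\tau_t,x)\big]$. From $e^{-\theta g}\le1-(1-e^{-\theta})g$ we get $\E_Fe^{T(x)}\le1$, and hence $\E_F\max_xT(x)\le n\log2$. Adding the two bounds,
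$$
\E_F\max_x\frac4m\sum_t\E_\tau g_t(\tau,x)\le e^\theta\,\opt(P)+\frac{8n\log2}{(1-e^{-\theta})m}\le(1+2\theta)\,\opt(P)+\frac{12n}{\theta m}.
$$
By convexity, this bounds the expected worst-case error of $f=\avg_tf_t$ over $\{\pm1\}^n$.

To handle general values we use the standard multilinear extension. Put $\widehat\psi(\tau,x_A)=\E f(\tau,y_A)$, where $y$ has independent sign coordinates with mean $x$. By Jensen's inequality, $\Risk(x,\widehat\psi;P)\le\E_y\,\Risk(y,f;P)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:infinite}: Generalization over Individuals and Tasks}

\begin{proof}
Draw $p_1,\dots,p_N$ independently from $\mu$. Map each task $(A,B)$ to $(\{i:p_i\in A\},\{i:p_i\in B\})$, and let $P'$ be the resulting process on $[N]$. The algorithm runs \alg\ on $m$ draws from $P'$ and applies $\psilin$ to the values $x'_i=x(p_i)$. Write $\omega=\sqrt{W/N}$.

\emph{The targets.} Let $b'_\tau$ be the target vector of the restricted task, and let $\tilde b_\tau=(b_\tau(p_i)/N)_i$. These two nonnegative vectors are proportional, and $b'_\tau$ sums to one unless both vanish. So $\|b'_\tau-\tilde b_\tau\|_1\le|1-\sum_i\tilde b_{\tau,i}|$. The formula for the variance of an i.i.d.\ average gives
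\begin{equation}\label{eq:targets}
\E\|b'_\tau-\tilde b_\tau\|_1^2\le\omega^2,
\qquad
\E\Big(\ip{\tilde b_\tau}{x'}-\int b_\tau x\,d\mu\Big)^2\le\omega^2,
\end{equation}
with expectations over $\tau$ and the $p_i$. Thus the restricted target is within $2\omega$ of the true one in $L^2$ norm.

\emph{The benchmark.} Let $(a_\tau)$ be the comparison estimator. For $p\in\mathcal X$, let $R(p)\in L^2(P)$ be the function $\tau\mapsto a_\tau(p)-b_\tau(p)$. Then $\E_{p\sim\mu}\|R(p)\|^2\le W$. With $h$ ranging over the unit ball of $L^2(P)$, duality gives
$$
\sqrt v=\sup_h\int|\ip{h}{R(p)}|\,d\mu(p),
\qquad
\Gamma:=\max_{y\in[-1,1]^N}\big\|\avg_iy_iR(p_i)\big\|=\sup_h\avg_i|\ip{h}{R(p_i)}| .
$$
By Lemma~\ref{lem:contraction}, $(\E\Gamma^2)^{1/2}\le\sqrt v+4\omega$. Lemma~\ref{lem:side}, applied to the weights $(a_\tau(p_i)/N)_i$, gives
$$
\sqrt{\lin(P')}\le\Gamma+\big(\E_\tau\|b'_\tau-\tilde b_\tau\|_1^2\big)^{1/2}.
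$$
By \eqref{eq:targets} and Minkowski's inequality, $\E\,\lin(P')\le(\sqrt v+5\omega)^2$.

\emph{Conclusion.} Apply Theorem~\ref{thm:fixed} and \eqref{eq:bench} conditionally on the $p_i$. The root mean squared error of the algorithm is at most
$$
\Big(\tfrac\pi2(1+13\eta)(\sqrt v+5\omega)^2+\frac{2N}{\eta m}\Big)^{1/2}+2\omega .
$$
For a constant $0<\kappa\le1$, take $N=\lceil Wv_0/(\kappa\eps)^2\rceil$, $\eta=\kappa\eps/v_0$ and $m=\lceil N/(\kappa\eta\eps)\rceil$. Each of $\omega\sqrt{v_0}$, $\omega^2$, $\eta v_0$ and $N/(\eta m)$ is then at most $\kappa\eps$. So the square of the display is at most $\frac\pi2v+C\kappa\eps$, and we choose $\kappa\le1/C$. Since $\eta\le1$, Step 1 makes at most $N/\eta+m\le2m$ increases, which gives the operation count.
\end{proof}

\section{Proofs of Section~\ref{sec:lower}}

For a process $G$ and $0<q\le1$, let $G^{(q)}$ draw from $G$ with probability $q$, and otherwise return the \emph{census} $A=B=[n]$. A census can be answered exactly, so $\lin(G^{(q)})\le q\,\lin(G)$. Also $\err(\psi;G^{(q)})\ge q\,\err(\psi;G)$ for every $\psi$. Each lower bound below is an average over random instances, so we may fix the coins of the algorithm.

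\subsection{Unknown Inclusion Probabilities}

\begin{lemma}\label{lem:single}
Let $4\mid n$, $0<q\le1$, $0<\gamma\le1/16$ and $m\le n/(16q\gamma^2)$. For every learner there is a process $P$ with $\lin(P)\le q$ and $\E\,\err(\widehat\psi;P)\ge\lin(P)+q\gamma/48$.
\end{lemma}

\begin{proof}
Index the individuals by $j=(i,\sigma)\in[n/2]\times\{\pm1\}$. For $s\in\{\pm1\}^{n/2}$ let $w_j=1+\gamma\sigma s_i$. The process $H_s$ has $B=[n]$, and has $A=\{j\}$ with probability $w_j/n$. The estimate $x_j/(2w_j)$ has error
$$
\avg_jw_j\Big(\frac{x_j}{2w_j}-\bar x\Big)^2=\avg_j\frac{x_j^2}{4w_j}\le\frac1{4(1-\gamma^2)}\le\frac14+\frac\gamma{48}.
$$
Hence $\lin(H_s^{(q)})\le q(1/4+\gamma/48)\le q$.

Now take any estimator $\psi$. On the task $A=\{j\}$ and for $x_j=\pm1$, write its output as $c_jx_j+e_j$. Put $h_j=w_jc_j$. For $x\in\{\pm1\}^n$, the average of its errors on $x$ and $-x$ is at least
$$
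R(x)=\avg_jw_j(c_jx_j-\bar x)^2=\avg_jw_jc_j^2-2\bar x\avg_jh_jx_j+\bar x^2 .
$$
We evaluate $R$ on two vectors. The first is the all-ones vector, for which $R(\mathbf 1)=\avg_jw_jc_j^2-2\bar h+1$. For the second, choose a uniformly random half of the indices $i$. For each chosen $i$, give the value $-1$ to whichever of $(i,+1)$ and $(i,-1)$ has the larger $h_j$, breaking ties arbitrarily. Give the value $+1$ to everyone else. Then $\bar x=1/2$, and with $\Delta=\avg_i|h_{i,+}-h_{i,-}|/2$ we have
$$
\E R(x)=\avg_jw_jc_j^2-\bar h/2+\Delta/2+1/4 .
$$
Mixing the two with weights $1/3$ and $2/3$, and using $\bar w=1$,
$$
\err(\psi;H_s)\ge\frac14+\avg_jw_j\big(c_j-\tfrac12\big)^2+\frac\Delta3\ge\frac14+\avg_iL_i(s_i).
$$
Here $\bar c_i=(c_{i,+}+c_{i,-})/2$ and
$$
L_i(t)=\frac12\big(\bar c_i-\tfrac12\big)^2+\frac13\Big|\frac{c_{i,+}-c_{i,-}}{2}+\gamma t\,\bar c_i\Big| ;
$$
the second inequality uses $w_j\ge1/2$ and convexity. Considering separately the cases $|\bar c_i|\ge1/4$ and $|\bar c_i|<1/4$ gives
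$$
L_i(1)+L_i(-1)\ge\big(\bar c_i-\tfrac12\big)^2+\tfrac{2\gamma}3|\bar c_i|\ge\gamma/6 .
$$

We finish with Assouad's method. If $s$ and $s'$ differ in one coordinate, the KL divergence between $m$ draws from $H_s^{(q)}$ and $m$ draws from $H_{s'}^{(q)}$ is
$$
m\cdot\frac{2q\gamma}{n}\log\frac{1+\gamma}{1-\gamma}\le\frac{8mq\gamma^2}{n}\le\frac12 .
$$
By Pinsker's inequality, the total variation distance is at most $1/2$. For $\psi=\widehat\psi$, the function $L_i$ is nonnegative and is determined by the draws. So for uniform $s$ we have $\E L_i(s_i)\ge\frac12\cdot\frac\gamma6\cdot\frac12=\gamma/24$. Some $s$ therefore has $\E\,\err(\widehat\psi;H_s^{(q)})\ge q(1/4+\gamma/24)$.
\end{proof}

\subsection{Hidden Halves}\label{app:halves}

Let $n=2kd$, and index the individuals by $(\ell,i,\sigma)\in[k]\times[d]\times\{\pm1\}$. We call $\ell$ a \emph{block} and $(\ell,i)$ a \emph{couple}. A vector $s\in\{\pm1\}^{[k]\times[d]}$ splits the population into two halves, according to the sign of $\sigma s_{\ell,i}$.

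The process $G_s$ has $B=[n]$. To form $A$, draw independently a uniform sign $y$, signs $\xi_1,\dots,\xi_k$ with mean $1/2$, and uniform indices $i_1,\dots,i_k\in[d]$. Set
$$
z_\ell=y\,\xi_\ell,\qquad A=\big\{(\ell,\,i_\ell,\,z_\ell\,s_{\ell,i_\ell}):\ell\in[k]\big\}.
$$
Every individual is included with probability $k/n$, and $G_s=G_{-s}$. Throughout, $\zeta\in\{\pm1\}^k$ denotes a copy of $z$ that is independent of everything else. Conditioning on its common sign shows that for any fixed $\rho\in\R^k$,
\begin{equation}\label{eq:zeta}
\E\big(\avg_\ell\rho_\ell\zeta_\ell\big)^2\ge\bar\rho^{\,2}/4 .
\end{equation}

Define the \emph{corrective weights} by giving the member of $A$ in block $\ell$ weight $2/(3k)$ if $\xi_\ell=1$, and weight $2/k$ if $\xi_\ell=-1$. Fix $x$ and condition on $y$. The weighted sum of the observed values then consists of $k$ independent terms in $[-2/k,2/k]$. Each half of each block receives expected weight $1/(2k)$, spread uniformly, so the sum has mean $\bar x$. Its variance is at most $k\big(\frac34\cdot\frac4{9k^2}+\frac14\cdot\frac4{k^2}\big)$. By Lemma~\ref{lem:side},
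\begin{equation}\label{eq:halves}
\lin(G_s)\le\frac4{3k}.
\end{equation}

\begin{lemma}\label{lem:halves}
Let $0<q\le1$ and $m\le d/(2q)$. For every learner there is an $s$ such that, when trained on $G_s^{(q)}$, it has $\E\,\err(\widehat\psi;G_s^{(q)})\ge q/64$.
\end{lemma}

\begin{proof}
Let $s$ be uniform. Call a couple \emph{unseen} if it occurs in no training task other than a census. Let $\rho_\ell$ be the fraction of unseen couples in block $\ell$. Then $\E\bar\rho\ge1-qm/d\ge1/2$. Define two value vectors that vanish on seen couples, and on unseen couples are given by
$$
x^0(\ell,i,\sigma)=\sigma s_{\ell,i},\qquad x^1(\ell,i,\sigma)=\zeta_\ell .
$$
Their population means are $0$ and $\beta=\avg_\ell\rho_\ell\zeta_\ell$, respectively.

Draw a test sample $A$ from $G_s$, with hidden variables $y$ and $\xi$. Let $T$ be the set of blocks in which it meets an unseen couple. We claim that given $(F,A)$, the variables $y$ and $(\xi_\ell)_{\ell\in T}$ still have their original joint law. To see this, put $s'=ys$, which is uniform and independent of $y$. Since $G_s=G_{s'}$, the training tasks can be generated from $s'$ alone. The signs in $A$ are $\xi_\ell s'_{\ell,i_\ell}$. Hence $y$ is independent of $(F,A,\xi)$. Given $F$, the entries of $s'$ on unseen couples are independent and uniform, and independent of its other entries. So the signs in $A$ carry no information about $(\xi_\ell)_{\ell\in T}$, which proves the claim.

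The observed values are $y\xi_\ell$ under $x^0$ and $\zeta_\ell$ under $x^1$ for $\ell\in T$, and are zero in the other blocks. By the claim, $(F,A,x^0_A)$ and $(F,A,x^1_A)$ have the same law. Let $f$ be the output of $\widehat\psi$ on $(A,x_A^1)$. Neither value vector depends on the test sample, so
$$
\E\,\err(\widehat\psi;G_s)\ge\tfrac12\E\big[f^2+(f-\beta)^2\big]\ge\tfrac14\E\beta^2\ge\tfrac1{16}\E\bar\rho^{\,2}\ge\tfrac1{64},
$$
where we used \eqref{eq:zeta}. Multiply by $q$ and choose $s$ attaining at least the average.
\end{proof}

\subsection{Proofs of Theorem~\ref{thm:tight} and Corollary~\ref{cor:K}}

\begin{proof}[Proof of Theorem~\ref{thm:tight}]
Since $\opt(P)\le\lin(P)$, it suffices to prove the upper bound for the target $\opt(P)+\eps$ and the lower bound for the target $\lin(P)+\eps$. In the stated range $nv/\eps^2\ge1$, so rounding $m$ up affects only the constants.

\emph{Upper bound.} If $\eps\le4v$, use Theorem~\ref{thm:hedge} with $\theta=\eps/(4v)$ and $m\ge96nv/\eps^2$. If $\eps>4v$, use Corollary~\ref{cor:efficient} with accuracy $\eps/2$. The error is then at most $\frac\pi2v+\eps/2<\eps$.

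\emph{Lower bound.} We may leave some individuals out of all tasks, so an instance on $n'\le n$ individuals is also an instance on $[n]$.

Suppose $\eps\le v/1536$. Apply Lemma~\ref{lem:single} with $n'=4\lfloor n/4\rfloor\ge n/2$, $q=v$ and $\gamma=96\eps/v$. For every $m\le n'v/(16\cdot96^2\eps^2)$, it gives a process with $\lin(P)\le v$ on which the learner's excess error is at least $2\eps$.

Suppose $\eps>v/1536$. Let $q=256\eps$, $k=\lceil10^6\eps/v\rceil$ and $d=\lfloor n/(2k)\rfloor$. Then $651\le k\le2\cdot10^6\eps/v$. For small enough $c$ we have $q\le1$ and $n\ge2k$, and so $d\ge n/(4k)$. By \eqref{eq:halves}, $\lin(G_s^{(q)})\le342\eps/k\le\min\{v,\eps\}$. Lemma~\ref{lem:halves} gives error at least $4\eps$ for every $m\le d/(2q)$. Finally, $d/(2q)\ge n/(8kq)=\Omega(nv/\eps^2)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:K}]
Use Theorem~\ref{thm:uniform} with $\eta=K/2000$ and $m=\lceil30000\,n/(K\eps)\rceil$. The guarantee follows because $\frac\pi2(1+0.07K)\le K$ for $K\ge2$, and the running time follows from Lemma~\ref{lem:regret}. Conversely, a learner with the stated guarantee has error at most $2\eps$ whenever $\lin(P)\le\eps/K$. It therefore uses at least $m^\star(n,\eps/K,2\eps)=\Omega(n/(K\eps))$ draws.
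\end{proof}

\subsection{Proof of Theorem~\ref{thm:time}: The Running Time}

\begin{proof}
We use the processes of Appendix~\ref{app:halves} with uniform $s$, and we compare two scenarios. In scenario 0 the values are $x(\ell,i,\sigma)=\sigma s_{\ell,i}$. The algorithm then observes the vector $z$ of the test task, and the target is $0$. In scenario 1 the values are $x(\ell,i,\sigma)=\zeta_\ell$. The algorithm then observes $\zeta$, and the target is $\bar\zeta$. We may assume that its output $f$ lies in $[-1,1]$. We will use
\begin{equation}\label{eq:twopoint}
\tfrac12\big[f^2+(f-\bar\zeta)^2\big]\ge\bar\zeta^{\,2}/4,\qquad\E\bar\zeta^{\,2}\ge1/4 .
\end{equation}

\textbf{Part (a).} Let $P=G_s$. With probability at least $1-km/d\ge1/2$, no couple of the test sample occurs in any of the $m$ draws. This event depends only on the indices. On it, the entries of $s$ on the test couples are uniform and independent of $(F,z)$, so $z$ is independent of $(F,A)$. The input of the algorithm therefore has the same law in both scenarios. By \eqref{eq:twopoint}, its error averaged over the scenarios is at least $1/32$. Some choice of $s$ and $x$ attains this average, and \eqref{eq:halves} bounds $\lin(P)$.

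\textbf{Part (b).} Let $P$ be uniform over a list of $n$ independent draws from $G_s$. View the list as a table with one row per task. Cell $(j,\ell)$ holds an index $i_{j\ell}$ and the sign $y_j\,\xi_{j\ell}\,s_{\ell,i_{j\ell}}$.

\emph{The benchmark.} Let $e_j(x)$ be the signed error of the corrective weights on row $j$. By Hoeffding's lemma, $\E e^{t\,e_j(x)}\le e^{2t^2/k}$ for all real $t$. Averaging this over $t\sim N(0,k/8)$ gives $\E\exp(k\,e_j(x)^2/16)\le\sqrt2$. The rows are independent given $s$, so
\begin{equation}\label{eq:list}
\Pr\Big[\max_{x\in\{\pm1\}^n}\avg_je_j(x)^2>33/k\Big]\le2^n\,2^{n/2}\,e^{-33n/16}\le e^{-n}.
\end{equation}
By convexity in $x$ and Lemma~\ref{lem:side}, $\lin(P)\le33/k$ outside this event.

\emph{Transcripts.} We strengthen the algorithm in two ways. It is told the position $J$ of the test task, and a lookup of an individual reveals all cells containing that individual's couple, with their signs. A transcript consists of $J$, the cells of row $J$, the observed values, and the answers to the $Q\le\sqrt n/(7k)$ lookups. Its \emph{graph} has rows and couples as vertices, and one edge for each revealed cell. We also introduce a reference scenario. In it the indices are distributed as before, all cell signs are independent and uniform, and the observed values are $\zeta$.

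We claim that a transcript whose graph is a forest has the same probability in all three scenarios. For a deterministic algorithm, the transcript occurs exactly when two conditions hold. The first concerns $J$ and the table of indices, and has the same probability in each scenario. The second prescribes the observed values and the signs on the edges of the forest. Fix $J$ and the indices, and root each tree, using $J$ as the root of its own tree. In scenarios 0 and 1, condition on all the $\xi_{j\ell}$, on $y_J$ and on $\zeta$. This determines the observed values. The sign of an edge is $\xi_{j\ell}$ times the signs $y_j$ and $s_{\ell,i}$ of its endpoints. Proceeding from the roots outward, each edge brings in a new independent uniform sign at its child endpoint. So the edge signs are independent and uniform, and are independent of the observed values, which have the law of $\zeta$. This is also their law in the reference scenario, which proves the claim.

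\emph{Forests are likely.} Work in the reference scenario and condition on $\zeta$. Call a vertex \emph{touched} if it has been looked up or meets a revealed cell. Given the transcript so far, the indices in unrevealed cells are independent, and each is uniform over the couples of its block that have not been looked up. Since $Q\le d/2$, each takes any given value with probability at most $2/d$.

A lookup adds a star to the graph. It can create a cycle only if one of its new edges leads to a vertex that was already touched. This has probability at most $2/d$ times the number of touched vertices. Initially $k+1$ vertices are touched. A row lookup touches at most $k+1$ more, and a couple lookup touches at most $1+2n/d=4k+1$ more in expectation. So before the $t$-th lookup, at most $5kt$ vertices are touched in expectation. The probability of a cycle is therefore at most
$$
\sum_{t=1}^Q\frac2d\cdot5kt\le\frac{10kQ^2}{d}=\frac{20k^2Q^2}{n}\le\frac12 .
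$$

\emph{Conclusion.} Sum \eqref{eq:twopoint} over the transcripts whose graphs are forests. By the claim and the last bound, the error averaged over scenarios 0 and 1 is at least $\frac12\cdot\frac14\,\E\bar\zeta^{\,2}\ge1/32$. Lists with $\lin(P)>33/k$ contribute at most $4e^{-n}$ to this average, and $1/32-4e^{-8}>1/40$. The list and the values are independent of $J$. Hence some list with $\lin(P)\le33/k$, together with some $x$, gives expected error at least $1/40$.
\end{proof}

\begin{remark}[Small Target Sets]\label{rem:small}
Choose sets $B_1,\dots,B_n$, each with one uniformly random individual per block. The computation in \eqref{eq:list} shows that some choice has $\avg_j(\avg_{i\in B_j}x_i-\bar x)^2\le33/k$ for all $x\in[-1,1]^n$. Fix this choice, make it public, and give row $j$ the target $B_j$. The proof of (b) reveals $J$, so it applies to any algorithm for the modified list, viewed as an estimator of $\bar x$. By Minkowski's inequality and Lemma~\ref{lem:side}, the resulting process has $|A|=|B|=k$ and $\lin(P)\le132/k$, while the algorithm's root mean squared error is at least $\sqrt{1/40}-\sqrt{33/k}$.
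\end{remark}

\end{document}
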